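\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\half}{\lfloor n/2\rfloor}

\begin{document}
\title{The Number of Breakpoints of the Distortion-Perception Tradeoff for Finite Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a finite channel and a Wasserstein-$1$ perception index, the distortion-perception (DP) function is known to be piecewise linear. We ask how many pieces it can have, given $n$ source symbols and $m$ channel outputs. For Total Variation and its weighted versions, we prove that the worst case is $\Theta(m^{\half})$ for every fixed $n$. The lower bound holds for every metric, every non-degenerate distortion matrix and almost every source, with only the channel being chosen. For arbitrary metrics we prove the upper bound $O(m^{n-\lceil\sqrt{n/2}\rceil})$, which is tight for $n\le4$. In particular, the linear bound known for binary sources extends to ternary sources, and fails for all larger alphabets.
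\end{abstract}

\section{Introduction}
An estimator that restores a signal from a noisy measurement can be judged by its average error, or by how closely its outputs follow the law of the source. Blau and Michaeli \cite{blau} showed that these two goals compete. The \textit{distortion-perception (DP) function} $D(P)$ records the smallest error that is compatible with a discrepancy of at most $P$ between the two laws.

For finite alphabets, Freirich, Weinberger and Meir \cite{fwm} proved that $D(P)$ is piecewise linear whenever the discrepancy is a Wasserstein-$1$ distance. They also solved the binary case, where a channel with $m$ outputs produces at most $m$ breakpoints, so that $O(m)$ stored estimators cover the whole tradeoff. For larger sources, their analysis expresses the breakpoints through the vertices of a dual polyhedron, and does not estimate their number.

In this paper, we give a quantitative form of that theorem for sources with any number $n$ of symbols. For the Total Variation (TV) index and its weighted versions, the largest possible number of breakpoints has order $m^{\half}$ when $n$ is fixed. For TV we also allow $n$ to grow, and determine this number up to a factor $2^{O(n)}$ for all $m\ge2n$. For an arbitrary metric, we show that the exponent of $m$ lies between $\half$ and $n-\lceil\sqrt{n/2}\,\rceil$. These agree for $n\le4$, and we leave the exact exponent for general metrics open when $n\ge5$. The upper bounds come from comparing dual solutions at different slopes. The lower bound comes from a channel in which each additional pair of symbols makes the others repeat their behavior many times.

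\section{Preliminaries}
\subsection{The distortion-perception tradeoff}
Let $X$ be a source and $Y$ a measurement, with values in disjoint finite sets $\X$ and $\Y$. An estimator $\hat X\in\X$ is drawn from a conditional law $Q(\cdot|Y)$, independently of $X$ given $Y$. Fix a distortion matrix $\bfD=\{d(x,\hat x)\}$ and a metric $H$ on $\X$. The Wasserstein-$1$ distance $W_H$ between two laws on $\X$ is the least expected value of $H$ over their couplings, and
\begin{equation}
D(P)=\min_Q\big\{\EE[d(X,\hat X)]\;:\;W_H(p_X,p_{\hat X})\le P\big\},\qquad P\ge0.
\end{equation}
Our starting point is the following result.

\begin{theorem}[{\cite[Thm.~6]{fwm}}]\label{thm:fwm}
The function $D$ is convex, non-increasing and piecewise linear with finitely many pieces, and it is constant for large $P$.
\end{theorem}

We call $H$ a \textit{star metric} if $H(x,x')=h_x+h_{x'}$ for all $x\ne x'$, with weights $h_x\ge0$. In this case $W_H$ is the weighted TV distance $\sum_xh_x|p_X(x)-p_{\hat X}(x)|$. Ordinary TV corresponds to $h_x\equiv\frac12$.

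\subsection{Related work}
The DP function for squared error and the Wasserstein-$2$ index was found in \cite{fmm}. Binary sources were solved in \cite{qian} for Hamming distortion, and in \cite[Thm.~9]{fwm} for any distortion. The extension to lossy compression is surveyed in \cite{survey}.

Counting linear pieces is a classical question for network flows. Zadeh \cite{zadeh} constructed networks that require exponentially many augmentations, and Carstensen \cite{carstensen} and Ruhe \cite{ruhe} gave related lower bounds for parametric flow problems. In the version of Disser and Skutella \cite{disser}, two new nodes double the count by forcing flow through a subnetwork and then back. Brunsch \textit{et al.} \cite{brunsch} use additional paths to repeat such a sweep many times. Our lower bound builds on this recursive idea. We carry it out on dual variables, with many sweeps at every level, and then realize it by a channel for a prescribed source, distortion and metric. The TV case is also related to the cost profile of partial optimal transport, which Phatak \textit{et al.} \cite{phatak} compute in a time that scales with its number of pieces. We are not aware of earlier matching bounds on the dependence on $m$ for fixed $n>2$.

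The explicit TV bound uses two known ideas: monotonicity of the maximizers of a supermodular function, due to Topkis \cite{topkis}, and splitting a path at its midpoint, as in Gusfield's bound for parametric shortest paths \cite{gusfield}.

\section{Problem formulation}
Let $n=|\X|\ge2$ and $m=|\Y|$. We call the elements of $\X$ \textit{symbols} and those of $\Y$ \textit{outputs}. Their probabilities are $p_x\ge0$ and $p_y>0$. Define
\begin{equation}
c(x,y)=\EE[d(X,x)\,|\,Y=y],
\end{equation}
so that the distortion of $Q$ equals $\sum_{x,y}p_yQ(x|y)c(x,y)$.

Let $\Lambda$ be the set of numbers $l>0$ such that $-l$ is the slope of a piece of $D$. By Theorem~\ref{thm:fwm},
\begin{equation}
N\triangleq|\Lambda|
\end{equation}
is the number of breakpoints of $D$ in $(0,\infty)$. We are interested in $N_H(n,m)$, the largest value of $N$ over all joint laws $p_{X,Y}$ and all distortion matrices. Constants hidden in $O_n(\cdot)$ and $\Theta_n(\cdot)$ depend on $n$ alone.

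\section{Linear Programming formulation}
\subsection{The dual problem}
Put $G(l)=\min_{P\ge0}[D(P)+lP]$ for $l>0$. This function is concave and piecewise linear. The minimizing $P$ fails to be unique exactly when $l\in\Lambda$, so $\Lambda$ is the set of \textit{kinks} (points of non-differentiability) of $G$. We use the following variant of the dual program in \cite{fwm}.

\begin{proposition}\label{prop:dual}
For every $l>0$,
\begin{equation}\label{eq:dual}
G(l)=\max_{\nu\in\R^{\X\cup\Y}}\Big\{\sum_xp_x\nu_x-\sum_yp_y\nu_y\;:\;
\begin{array}{ll}
\nu_x-\nu_y\le c(x,y),&x\in\X,\ y\in\Y\\
\nu_x-\nu_{x'}\le lH(x,x'),&x\ne x'\in\X
\end{array}\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
$G(l)$ is the minimum over $Q$ of the distortion plus $lW_H(p_X,p_{\hat X})$. By Kantorovich--Rubinstein duality, the last term is the maximum of $\sum_x\nu_x(p_x-p_{\hat X}(x))$ under the second group of constraints. Exchange the minimum and the maximum of this bilinear problem, and minimize over each $Q(\cdot|y)$. The result is the objective of \eqref{eq:dual} with
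\begin{equation}\label{eq:ext}
\nu_y=\max_x\,[\nu_x-c(x,y)],
\end{equation}
which is the optimal choice of $\nu_y$ in \eqref{eq:dual}.
\end{proof}

From now on every $\nu\in\R^\X$ is extended to $\Y$ by \eqref{eq:ext}, and $F(\nu)$ denotes the objective of \eqref{eq:dual}. The function $F$ is concave, and is unchanged when a constant is added to $\nu$.

\subsection{Slopes and cycles}
Let $\nu$ be optimal for $l$, and let $T_y$ be the set of symbols attaining \eqref{eq:ext}. A \textit{tie} is a pair $(x,y)$ with $x\in T_y$. A \textit{tight pair} is a pair $(x,x')$ of distinct symbols with $\nu_x-\nu_{x'}=lH(x,x')$. Ties and tight pairs are the edges of the \textit{equality graph} on $\X\cup\Y$. The \textit{signed length} of a walk in this graph is the sum of $\pm H(x,x')$ over the tight pairs it crosses, with a plus sign when $\nu$ increases.

The tight pairs alone form a graph on $\X$. We call its components with at least two symbols \textit{clusters}, and denote their number by $q$.

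\begin{lemma}\label{lem:cycle}
Let $l\in\Lambda$ and let $\nu$ be optimal. No $\eta\in\R^{\X\cup\Y}$ satisfies $\eta_x=\eta_y$ on all ties and $\eta_x-\eta_{x'}=H(x,x')$ on all tight pairs. Hence the equality graph contains a simple cycle of non-zero signed length, and $q\ge1$.
\end{lemma}
\begin{proof}
Given such an $\eta$, the vector $\nu+\varepsilon\eta$ is feasible in \eqref{eq:dual} for $l+\varepsilon$ whenever $|\varepsilon|$ is small. Thus near $l$ the function $G$ lies above an affine function that touches it at $l$. This is impossible at a kink of a concave function. If every simple cycle had signed length zero, we could define $\eta$ as the signed length of a walk from a fixed root in each component.
\end{proof}

For $A\subseteq\X$ and $Z\subseteq\Y$ of equal size, let $M_c(A,Z)$ be the least total $c$-cost of a bijection between them. Define $M_H(A,A')$ in the same way for $A,A'\subseteq\X$. Empty sets have cost zero. Write $\nu(A)=\sum_{x\in A}\nu_x$. Summing the constraints of \eqref{eq:dual} shows that every bijection between $A$ and $Z$ costs at least $\nu(A)-\nu(Z)$, with equality if it consists of ties. The same reasoning applies to tight pairs. Therefore
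\begin{equation}\label{eq:match}
\nu(A)-\nu(Z)=M_c(A,Z),\qquad \nu(A)-\nu(A')=lM_H(A,A'),
\end{equation}
whenever the two sets are matched by ties or by tight pairs, respectively.

\begin{proposition}\label{prop:slopes}
Let $l\in\Lambda$ have an optimal solution with $q$ clusters. Then
\begin{equation}\label{eq:slope}
l=\frac{M_c(A_1,Z)-M_c(A_2,Z)}{M_H(A_3,A_4)-M_H(A_5,A_6)}
\end{equation}
for some $A_1,\dots,A_6\subseteq\X$ and $Z\subseteq\Y$ with $|Z|\le n-q$. For each $q_0\ge1$, at most $10^n\sum_{j\le n-q_0}\binom mj$ elements of $\Lambda$ have an optimal solution with $q\ge q_0$. In particular, $N\le10^n\sum_{j<n}\binom mj$.
\end{proposition}
\begin{proof}
Among simple cycles of non-zero signed length, take one with the fewest outputs, and let $Z$ be its set of outputs. The graph of tight pairs has at most $n-q$ components, counting single symbols. If $|Z|>n-q$, then deleting $Z$ cuts the cycle into $|Z|$ segments, two of which lie in the same component. Join these two by a path of tight pairs. This splits the cycle into two closed walks with fewer outputs, whose signed lengths add up to that of the cycle. One of them contains a simple cycle of non-zero signed length, a contradiction.

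Now traverse the cycle. There are four kinds of steps: from a symbol to an output, from an output to a symbol, up a tight pair, and down a tight pair. The steps of each kind form a bijection. By \eqref{eq:match}, their total increments of $\nu$ have the forms $-M_c(A_1,Z)$, $M_c(A_2,Z)$, $lM_H(A_3,A_4)$ and $-lM_H(A_5,A_6)$. These sum to zero, which gives \eqref{eq:slope}, with the signed length as the denominator.

The sets $A_i$ are determined by stating, for each symbol, either that it is off the cycle, or which of three kinds of step enters it and which of three kinds leaves it. This gives at most $10^n$ possibilities.
\end{proof}

\section{Main results}
\subsection{Upper bounds on the number of breakpoints}
Proposition~\ref{prop:slopes} gives $O_n(m^{n-1})$ candidate slopes. We now show that, for $n\ge3$, the number of slopes of one DP function is of smaller order.

\begin{theorem}\label{thm:upper}
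For every source, channel, distortion matrix and metric,
\begin{equation}
N=O_n\big(m^{\,n-\lceil\sqrt{n/2}\,\rceil}\big).
\end{equation}
If $H$ is a star metric, then $N=O_n(m^{\half})$.
\end{theorem}

The idea is to attach to each symbol a counter with $O_n(m)$ values, so that the $n$ counters together identify the slope. We read the counters in layers of at most $2q$ symbols. A maximum principle shows that, once the earlier layers are fixed, the counters of a layer cannot all decrease from one slope to another. Each layer therefore saves a factor of $m$.

We use the strict complementarity theorem \cite{gt}: a linear program with a finite optimum has an optimal solution and optimal multipliers such that the multiplier of an inequality is positive if and only if that inequality is tight. For each $l\in\Lambda$, fix such a pair for \eqref{eq:dual}. Let $f(x,y)\ge0$ be the multiplier of $\nu_x-\nu_y\le c(x,y)$. Then
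\begin{equation}\label{eq:flow}
f(x,y)>0\iff x\in T_y,\qquad \sum_xf(x,y)=p_y,\qquad
\sum_yf(x,y)=p_x\ \text{ if $x$ is in no cluster}.
\end{equation}
Let $\Gamma$ be the graph on $\X$ that joins two symbols when some $T_y$ contains both. The \textit{type} of $l$ consists of $\Gamma$ and the set of (ordered) tight pairs. There are $O_n(1)$ types. The \textit{counter} of a symbol is
\begin{equation}
I_x=\sum_{y\,:\,x\in T_y}\frac1{|T_y|},
\end{equation}
so $n!\,I_x$ is an integer between $0$ and $n!\,m$.

Consider distinct $l,l'\in\Lambda$ of the same type, in either order. Mark the data of $l'$ by primes, and put $\Delta=\nu'-\nu$. Call an output \textit{changed} if $T_y\ne T'_y$, and a symbol \textit{active} if it belongs to $T_y\cup T'_y$ for some changed $y$. Some output is changed, since otherwise the equality graphs coincide and \eqref{eq:slope}, applied to a common cycle, gives $l=l'$. Let $\lambda$ be the largest value of $\Delta_x$ over active symbols.

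\begin{lemma}[Maximum principle]\label{lem:max}
In this setting:
\begin{enumerate}
\item[(a)] If $x$ is not active, then $I'_x=I_x$, and $\Delta_u=\Delta_x$ for every neighbor $u$ of $x$ in $\Gamma$.
\item[(b)] If $x$ is active and $\Delta_x=\lambda$, then $I'_x>I_x$.
\item[(c)] Every $x$ as in (b) is connected in $\Gamma$ to a cluster symbol $b$ with $\Delta_b=\lambda$ (possibly $b=x$).
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:ext},
\begin{equation}\label{eq:levels}
\Delta_x<\Delta_y\ \text{ for }x\in T_y\setminus T'_y,\qquad
\Delta_x=\Delta_y\ \text{ for }x\in T_y\cap T'_y,\qquad
\Delta_x>\Delta_y\ \text{ for }x\in T'_y\setminus T_y.
\end{equation}
An inactive symbol is tied only to unchanged outputs, so (a) follows.

Let $U=\{x\in\X:\Delta_x=\lambda\}$, and let $y$ be changed. The symbols of $T'_y$ are active, so $\Delta_y\le\lambda$. By \eqref{eq:levels}, one of the following holds:
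\begin{enumerate}
\item[(i)] $\Delta_y<\lambda$ and $T_y\cap U=\emptyset$;
\item[(ii)] $\Delta_y=\lambda$ and $T'_y=T_y\cap U\subsetneq T_y$.
\end{enumerate}
In both cases, the contribution of $y$ to the counter of any $x\in U\cap(T_y\cup T'_y)$ strictly increases. All other contributions to counters in $U$ stay the same. This proves (b).

For (c), let $K$ be the component of $x$ in the subgraph of $\Gamma$ induced by $U$. We compare $f(K,y)=\sum_{u\in K}f(u,y)$ with $f'(K,y)$, using \eqref{eq:flow} and the fact that $T_y$ and $T'_y$ are cliques of $\Gamma$. Both quantities vanish unless $T_y\cup T'_y$ meets $K$, so assume that it does.
\begin{itemize}
\item If $y$ is unchanged, then $T_y\subseteq K$ and both quantities equal $p_y$.
\item In case (i), $f(K,y)=0<f'(K,y)$.
\item In case (ii), $T'_y\subseteq K$ and $T_y\not\subseteq K$, so $f(K,y)<p_y=f'(K,y)$.
\end{itemize}
Since $x$ is active, a strict inequality occurs, and $\sum_yf(K,y)<\sum_yf'(K,y)$. If $K$ met no cluster, both sums would equal $\sum_{u\in K}p_u$ by \eqref{eq:flow}.
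\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a type with $q$ clusters. For $b,b_0$ in one cluster, $(\nu_b-\nu_{b_0})/l$ is the signed length of a path of tight pairs, so it depends only on the type. Thus the type fixes the order of the values of $\nu$ within each cluster, and for any two slopes of this type,
\begin{equation}\label{eq:rigid}
\Delta_b-\Delta_{b_0}=\frac{l'-l}{l}\,(\nu_b-\nu_{b_0}).
\end{equation}

We build the layers from the type alone, starting with $S=\emptyset$. Call a cluster symbol $b$ \textit{open} if its component in $\Gamma$ is not contained in $S$. For an open $b$, choose a path in $\Gamma$ from $b$ to a symbol $u(b)\notin S$ whose other vertices all lie in $S$. In particular, $u(b)=b$ if $b\notin S$. In every cluster that has an open symbol, select an open symbol with the largest value of $\nu$ and one with the smallest. The next layer $L$ is the set of all $u(b)$ for selected $b$. It is disjoint from $S$, and $1\le|L|\le2q$. Add $L$ to $S$, and repeat until no symbol is open.

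We claim the following at every stage. \textit{If two distinct slopes of this type have the same counters on $S$, then some symbol is open, and $I'_u\ge I_u$ for some $u$ in the next layer.}

Indeed, take an active $x$ with $\Delta_x=\lambda$. By Lemma~\ref{lem:max}(b), $x\notin S$. By (c), there is then an open $b_0$ with $\Delta_{b_0}=\lambda$. By \eqref{eq:rigid}, a selected symbol $b$ in the cluster of $b_0$ has $\Delta_b\ge\lambda$: the largest one if $l'>l$, and the smallest one otherwise. A symbol of $S$ with $\Delta\ge\lambda$ is inactive, by (b) and the definition of $\lambda$, so by (a) its neighbors have the same value of $\Delta$. Following the chosen path, we obtain $\Delta_{u(b)}\ge\lambda$. Now (a) or (b) gives $I'_{u(b)}\ge I_{u(b)}$, proving the claim.

Fix the counters on $S$. By the claim, among the vectors $(n!\,I_u)_{u\in L}$ that occur, none is strictly smaller than another in every coordinate. So each line in the direction $(1,\dots,1)$ contains at most one of them, and their number is at most $|L|(n!\,m+1)^{|L|-1}$. When no symbol is open, the claim shows that the counters on $S$ determine the slope. The number of slopes of this type is therefore $O_n(m^a)$, where
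\begin{equation}
a=\sum_L(|L|-1)\le\Big(1-\frac1{2q}\Big)\sum_L|L|\le n-\frac n{2q}.
\end{equation}
As $a$ is an integer, $a\le n-\lceil n/(2q)\rceil$. By Proposition~\ref{prop:slopes}, the same number is also $O_n(m^{n-q})$. The first assertion follows because $\max\{q,\lceil n/(2q)\rceil\}\ge\lceil\sqrt{n/2}\,\rceil$.

Finally, let $H$ be a star metric, and let $(x,x')$ and $(u,u')$ be disjoint tight pairs. Since $H(x,u')+H(u,x')=H(x,x')+H(u,u')$, the constraints for $(x,u')$ and $(u,x')$ add up to an equality, so both are tight. Hence $q=1$ and $a\le\half$.
\end{proof}

For the TV index, a different argument also controls the dependence on $n$.

\begin{theorem}\label{thm:tv}
For the TV index and every source, channel and distortion matrix,
\begin{equation}
N\le2n\sum_{j=1}^{\half}j\binom nj\binom mj.
\end{equation}
\end{theorem}
\begin{proof}
After adding a constant to $\nu$, problem \eqref{eq:dual} is the maximization of $F$ over $[0,l]^\X$. Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum on $\R^\X$. By \eqref{eq:ext}, $(\nu\vee\nu')_y=\max\{\nu_y,\nu'_y\}$ and $(\nu\wedge\nu')_y\le\min\{\nu_y,\nu'_y\}$, so
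\begin{equation}\label{eq:super}
F(\nu\vee\nu')+F(\nu\wedge\nu')\ge F(\nu)+F(\nu').
\end{equation}
The compact set of maximizers is thus closed under $\vee$, and has a greatest element $\nu(l)$.

Let $l'=l+\delta$ with $\delta>0$, and write $\nu=\nu(l)$, $\nu'=\nu(l')$. Since $\nu\wedge\nu'\in[0,l]^\X$, inequality \eqref{eq:super} shows that $\nu\vee\nu'$ is a maximizer for $l'$. Hence $\nu\le\nu'$. Next apply \eqref{eq:super} to $\nu$ and $\nu'-\delta$. Their minimum lies in $[-\delta,l]^\X$, a translate of $[0,l']^\X$, so their maximum is a maximizer for $l$. Hence $\nu'-\delta\le\nu$. Both inequalities extend to $\Y$ by \eqref{eq:ext}. Consequently, for every $v\in\X\cup\Y$, the two functions
\begin{equation}\label{eq:mono}
l\mapsto\nu_v(l),\qquad l\mapsto l-\nu_v(l)
\end{equation}
are non-decreasing.

Let $l\in\Lambda$ and $\nu=\nu(l)$. Some simple path of ties joins a symbol of value $0$ to a symbol of value $l$. Otherwise, the indicator of the vertices connected by ties to symbols of value $l$ (these symbols included) would contradict Lemma~\ref{lem:cycle}. The path has $2a$ edges with $1\le a\le n-1$. Split it at its middle vertex $v$. Each half, including $v$, contains $j=\lceil a/2\rceil\le\half$ outputs.

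The functions \eqref{eq:mono} sum to $l$. So at least one of them is strictly larger at $l$ than at the preceding element of $\Lambda$, and hence than at all smaller elements. (If $l=\min\Lambda$, take either function.) For the first function, choose the half whose endpoint $x$ has value $0$. For the second, choose the half whose endpoint $x$ has value $l$. Record the choice of function, the vertices $x$ and $v$, and the sets $A$ and $Z$ of symbols and outputs in this half. Applying \eqref{eq:match} to alternate edges of the half gives
\begin{equation}
\nu_x-\nu_v=\begin{cases}
M_c(A,Z)-M_c(A\setminus\{x\},Z\setminus\{v\}),&v\in\Y,\\
M_c(A\setminus\{v\},Z)-M_c(A\setminus\{x\},Z),&v\in\X.
\end{cases}
\end{equation}
The record therefore determines the value of the chosen function at $l$. It then determines $l$, as the first element of $\Lambda$ at which this value is taken. We have $|A|=j$ if $v\in\Y$ and $|A|=j+1$ if $v\in\X$, so the number of records with $j$ outputs is at most
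\[
2\binom mj\Big[j^2\binom nj+j(j+1)\binom n{j+1}\Big]=2nj\binom nj\binom mj.\qedhere
\]
\end{proof}

\subsection{Channels with many breakpoints}
We call $\bfD$ \textit{non-degenerate} if $\bfD^\top v$ is non-constant for every non-zero $v\in\R^\X$ with $\sum_xv_x=0$. The Hamming distortion is an example, since there $\bfD^\top v=-v$. We call $p_X$ \textit{generic} if it has full support and, for $\sigma=\bfD^\top p_X$, exactly one ordered pair $(t,s)$ of distinct symbols maximizes $(\sigma_t-\sigma_s)/H(t,s)$. For a non-degenerate $\bfD$, this excludes only finitely many hyperplane sections of the probability simplex.

\begin{theorem}\label{thm:lower}
Fix any metric $H$, any non-degenerate $\bfD$ and any generic $p_X$. For every $m\ge2n$ there is a channel with $m$ outputs for which
\begin{equation}
N\ge\Big(2\Big\lfloor\frac m{2n}\Big\rfloor-1\Big)^{\half}\ge\Big(\frac m{4n}\Big)^{\half}.
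\end{equation}
\end{theorem}

The proof is given in the Appendix. The symbols are arranged in nested pairs. While the difference of the dual variables in one pair crosses its range once, the difference in the next pair crosses its own range $r$ times. This takes only $2r$ outputs per pair, so the numbers of outputs add while the numbers of kinks multiply.

\begin{corollary}\label{cor:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] If $H$ is a star metric, or if $n\le4$, then $N_H(n,m)=\Theta_n(m^{\half})$ as $m\to\infty$.
\item[(b)] For the TV index and all $m\ge2n$, $N_H(n,m)$ is within a factor $2^{O(n)}$ of $(m/n)^{\half}$.
\item[(c)] For every metric and all $m\ge4n$, $\log N_H(n,m)=\Theta(n\log(m/n))$, with absolute constants.
\end{enumerate}
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}, where $2\lfloor m/(2n)\rfloor-1\ge3$ if $m\ge4n$. The upper bounds follow from Theorem~\ref{thm:upper}, Theorem~\ref{thm:tv} and Proposition~\ref{prop:slopes}, respectively, using $\sum_{j\le k}\binom mj\le(em/k)^k$ for $1\le k\le m$.
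\end{proof}

\begin{remark}
Following \cite{fwm}, one may store optimal estimators at finitely many perception levels, interpolate linearly between consecutive levels, and keep the last estimator for all larger $P$. By convexity of $W_H$, storing $P=0$ and the $N$ breakpoints attains $D(P)$ everywhere. No breakpoint can be omitted, since the distortion is affine along each interpolation. Thus $O(m)$ stored estimators suffice for ternary sources under every metric. For four symbols the worst case is $\Theta(m^2)$, and with $m=4n$ outputs it is at least $3^{\half}$, even for Hamming distortion and the TV index.
\end{remark}

\appendix
This Appendix proves Theorem~\ref{thm:lower}. We first construct a minimization problem with many kinks, and then realize it inside the dual program \eqref{eq:dual} of a channel. A \textit{half-integer} is an element of $\mathbb{Z}+\frac12$.

\subsection{A recursive construction}
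\begin{lemma}\label{lem:gadget}
Let $k\ge1$, and let $r=2R+1$ be a positive odd integer. There is a function
\begin{equation}\label{eq:E}
E(\xi)=\sum_ew_e\,|\xi_{u_e}-\xi_{v_e}-\theta_e|,\qquad w_e>0,\quad u_e\ne v_e,
\end{equation}
with $(2k-1)r+1$ terms and $2k$ variables, two of which are $\xi_s$ and $\xi_t$, such that
\[
V(z)=\min\{E(\xi):\xi_t-\xi_s\le z\}
\]
has a kink at every half-integer in $(0,r^k)$. For $z\in[0,r^k]$, the minimum is attained in $[0,r^k]^{2k}$.
\end{lemma}
\begin{proof}
We construct by induction a function $E_k$ of the form \eqref{eq:E}, with $2k$ variables and $(2k-1)r$ terms, such that $V_k(z)=\min\{E_k(\xi):\xi_t-\xi_s=z\}$ has the required kinks. We also require that for $z\in[0,r^k]$ some minimizer has all its coordinates between $\xi_s$ and $\xi_t$. Moving $\xi_t$ alone shows that $V_k$ is Lipschitz on $\R$, with constant at most the total weight of $E_k$.

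For $k=1$, take $E_1=\sum_{i=1}^r|\xi_t-\xi_s-i+\frac12|$.

Given $E_k$, rename its distinguished indices $s',t'$ and introduce new ones $s,t$. Put $J=r^k$ and
\[
\Phi(a,z)=\sum_{i=1}^R|a-iJ|+\sum_{i=0}^R|z-a-iJ|.
\]
With $z=\xi_t-\xi_s$, and with $w$ larger than the total weight of $E_k$, define
\[
E_{k+1}=E_k+w\,\Phi(\xi_{t'}-\xi_s,z)+w\,\Phi(\xi_t-\xi_{s'},z).
\]
This adds $2r$ terms of the form allowed in \eqref{eq:E}. Writing $a=\xi_{t'}-\xi_s$ and $b=\xi_t-\xi_{s'}$, we get
\[
V_{k+1}(z)=\min_{a,b}\big[w\,\Phi(a,z)+w\,\Phi(b,z)+V_k(a+b-z)\big].
\]
Let $\mu(z)$ be the median of the $r$ numbers $iJ$ $(1\le i\le R)$ and $z-iJ$ $(0\le i\le R)$. Since $r$ is odd, $\Phi(a,z)\ge\Phi(\mu(z),z)+|a-\mu(z)|$. By the choice of $w$, the minimum is attained at $a=b=\mu(z)$, so
\begin{equation}\label{eq:rec}
V_{k+1}(z)=2w\,\Phi(\mu(z),z)+V_k(2\mu(z)-z).
\end{equation}
Counting the numbers on either side of the median gives
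\[
\mu(z)=\begin{cases}
z-iJ,&2iJ\le z\le(2i+1)J,\quad 0\le i\le R,\\
iJ,&(2i-1)J\le z\le2iJ,\quad 1\le i\le R.
\end{cases}
\]
On each of these $r$ intervals, $2\mu(z)-z$ has slope $\pm1$, maps the interval onto $[0,J]$, and sends half-integers to half-integers. The first term of \eqref{eq:rec} is affine on each interval, because the order of the $r$ numbers does not change in its interior. Hence $V_{k+1}$ has a kink at every half-integer in $(0,rJ)$. Moreover, $0\le z-\mu(z)\le\mu(z)\le z$, which means $\xi_s\le\xi_{s'}\le\xi_{t'}\le\xi_t$. The remaining coordinates can be taken between $\xi_{s'}$ and $\xi_{t'}$, and this completes the induction.

Finally, let $E=E_k+w|\xi_t-\xi_s-r^k|$, with $w$ again larger than the total weight of $E_k$. The function $V_k(z)+w(r^k-z)$ is decreasing, so it equals $V(z)$ for $z\le r^k$. Translating a minimizer so that $\xi_s=0$ gives the last assertion.
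\end{proof}

\subsection{Realization by a channel (proof of Theorem~\ref{thm:lower})}
\begin{proof}
Let $k=\half$ and $r=2\lfloor m/(2n)\rfloor-1$, so that $r\ge\lfloor m/(2n)\rfloor\ge m/(4n)$. Let $\sigma$ and $(t,s)$ be as in the definition of a generic source, and put $l_0=(\sigma_t-\sigma_s)/H(t,s)$. Since the maximizing pair is unique, $l_0>0$ and
\begin{equation}\label{eq:slack}
\sigma_x-\sigma_{x'}<l_0H(x,x')\qquad\text{for all }x\ne x'\text{ with }(x,x')\ne(t,s).
\end{equation}
Take $E$ from Lemma~\ref{lem:gadget}, and index its variables by $2k$ symbols, with $s$ and $t$ in their distinguished roles. If $n$ is odd, $E$ ignores the remaining coordinate, which we set to $0$ in minimizers. Multiply all weights by a small positive constant, so that the total weight $\omega_x$ of the terms involving $x$ is less than $p_x$ for every $x$.

\textit{The outputs.} Introduce an output $e$ of probability $p_e=2w_e$ for each term of $E$, and an output $y_x$ of probability $\alpha_x=p_x-\omega_x>0$ for each symbol. These probabilities sum to $1$. Let $\alpha=\sum_x\alpha_x$ and $C=[-1,r^k+1]^\X$.

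Define $\gamma_e\in\R^\X$ by $\gamma_e(u_e)=\theta_e$ and $\gamma_e(v_e)=0$, with all other entries so large that
\begin{equation}\label{eq:maxe}
\max_x[\xi_x-\gamma_e(x)]=\max\{\xi_{u_e}-\theta_e,\ \xi_{v_e}\}\qquad\text{for all }\xi\in C.
\end{equation}
Then define
\[
\gamma_{y_x}(x')=\beta\Big(\frac{\alpha_{x'}}\alpha-\mathbf 1\{x'=x\}\Big)-\frac1\alpha\sum_ep_e\gamma_e(x').
\]
For any $\beta$ we have $\sum_yp_y\gamma_y=0$, the sum being over all outputs. The coefficient of $\beta$ is negative at $x'=x$ and positive elsewhere. We fix $\beta$ so large that $\max_{x'}[\xi_{x'}-\gamma_{y_x}(x')]$ is attained at $x'=x$, for all $x$ and all $\xi\in C$.

\textit{The channel.} By non-degeneracy, $\bfD^\top$ induces a linear bijection from the zero-sum vectors onto $\R^\X$ modulo constants. Let $\pi_y$ be the zero-sum vector that is mapped to $\gamma_y$. By linearity, $\sum_yp_y\pi_y=0$. For small $\varepsilon>0$, the posteriors
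\[
p_{X|Y=y}=p_X+\varepsilon\pi_y
\]
are positive probability vectors that average to $p_X$. They therefore define a channel for the prescribed source. For this channel, $c(\cdot,y)$ equals $\sigma+\varepsilon\gamma_y$ plus a constant depending on $y$.

\textit{The kinks.} Use \eqref{eq:maxe} and the identity $2\max\{a,b\}=a+b+|a-b|$. For $\xi\in C$,
\begin{align*}
F(\sigma+\varepsilon\xi)
&=\kappa_0+\varepsilon\Big[\sum_x(p_x-\alpha_x)\xi_x-\sum_e2w_e\max\{\xi_{u_e}-\theta_e,\ \xi_{v_e}\}\Big]\\
&=\kappa_1-\varepsilon E(\xi),
\end{align*}
where $\kappa_0$ and $\kappa_1$ do not depend on $\xi$.

Let $z\in[0,r^k]$ and $l=l_0+\varepsilon z/H(t,s)$. For $\nu=\sigma+\varepsilon\xi$, the constraint $\nu_t-\nu_s\le lH(t,s)$ reads $\xi_t-\xi_s\le z$. The minimizer from Lemma~\ref{lem:gadget} lies in the interior of $C$. It thus gives a local maximum of $F$ under this one constraint, and by concavity a global one. By \eqref{eq:slack}, it also satisfies all the other metric constraints in \eqref{eq:dual} once $\varepsilon$ is small enough, uniformly in $z$. Hence
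\[
G\big(l_0+\varepsilon z/H(t,s)\big)=\kappa_1-\varepsilon V(z),\qquad 0\le z\le r^k,
\]
and $G$ has at least $r^k$ kinks.

The channel has $(2k-1)r+1+n\le n(r+1)\le m$ outputs. To obtain exactly $m$, split one output into copies with the same posterior, which leaves $F$ unchanged.
\end{proof}

\end{document}
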